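# Multifidelity approximate Bayesian computation in the stiff limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reaction networks with fast and slow reactions are a natural setting for multifidelity approximate Bayesian computation (ABC), since averaging out the fast reactions gives a cheap low-fidelity model. As the rate $\Lambda$ of the fast reactions grows, this model becomes more accurate, but each high-fidelity check becomes more expensive. We ask which effect wins. For early accept/reject ABC, the cost of an effective sample can grow like $\sqrt\Lambda$ when the averaged propensities are known exactly, and like $\Lambda$ otherwise. We construct an unbiased weight whose cost in the first case is bounded in $\Lambda$, for every summary statistic of the slow reactions. When the averaged propensities are known only to accuracy $\delta$, we show that the optimal worst-case cost among simulation-based weights has order $\big(1+(\log^*\Lambda-\log^*\delta^{-1})_+\big)^2$, where $\log^*$ is the iterated logarithm. In particular, the cost with no reduced model at all is only $(\log^*\Lambda)^2$.

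## 1. Introduction

Stochastic models of biochemical systems rarely have a tractable likelihood, but they can be simulated. ABC calibrates such a model by drawing parameters from the prior and retaining those whose simulated output lies near the data.

Prescott and Baker [14] reduce the cost of this procedure using a low-fidelity model. Extending lazy ABC [13], they let the cheap model accept or reject each parameter. They remove the resulting bias by occasionally checking the decision against a coupled high-fidelity simulation. Later work has added sequential sampling [15], learned allocation rules [16], multilevel estimators [18] and pre-filtering [1].

One example in [14] is a model of viral kinetics with two very fast reactions. The low-fidelity model replaces these by their mean effect, and the coupling shares the Poisson processes of the slow reactions. Prescott and Baker remark that both accuracy and speed-up depend on the fast rate constants. This suggests a question that does not appear to have been studied: *how does the cost of unbiased ABC grow with the rate $\Lambda$ of the fast reactions?*

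Hybrid, slow-scale and nested simulation algorithms [2, 3, 8] avoid the cost of stiffness but are biased. Exact acceleration is possible when the fast subsystem can be solved by linear algebra [12]. Equilibrium averages can be estimated without bias when copies of a chain can be made to meet or contract [6, 10]. We assume neither, and use only forward simulation.

The table gives the order in $\Lambda$ of the cost per effective sample. The first three rows refer to models with a single slow reaction. The upper bounds in the last row hold for every model in Section 2.

| Method | Averaged propensities known | Known with a fixed error |
|---|---|---|
| Rejection sampling | $\Lambda$ | $\Lambda$ |
| Early accept/reject (Proposition 3.1) | $\sqrt\Lambda$ | $\Lambda$ |
| Any weight in $[0,1]$ (Proposition 4.6) | at least $\sqrt\Lambda$ | at least $\sqrt\Lambda$ |
| Optimal weight (Theorems 4.2, 4.4, 4.5) | $1$ | $(\log^*\Lambda)^2$ |

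Several ingredients are known. Our basic identity is Duhamel's formula, which underlies the martingale control variates of Henderson and Glynn [9]. Fouque and Han [4] built such control variates from an averaged model. Gupta and Khammash [7] used auxiliary paths to estimate the effect of one extra firing, and randomised telescoping sums are developed by Rhee and Glynn [17]. Our lower bound localises the sequential information inequality of Wolfowitz [19], which Mendo [11] applied to exact simulation. The new contributions are the bounds uniform in $\Lambda$ and in the summary statistic, the tower of fidelities, and its optimality.

Section 2 introduces the models and the measure of efficiency. Section 3 constructs the weights, and Section 4 analyses their performance. Section 5 returns to viral kinetics, and Section 6 discusses limitations. The longer proofs are in the appendices.

## 2. ABC for slow–fast models

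### 2.1. Model

We fix a parameter $\theta$, suppress it from the notation, and work on the time interval $[0,1]$. We write $|\cdot|$ for the $\ell^1$ norm of a vector.

The high-fidelity model has a slow state $X_t$ in a finite set $\mathcal X$ and a fast state $Z_t$ in an arbitrary measurable space. It starts from $(x_0,z_0)$ and has two kinds of event.

- **Fast steps** occur at the points of a Poisson process of rate $\Lambda$. A step replaces $z$ by a draw from a kernel $R_x(z,\cdot)$. For convenience, $\Lambda\ge4$ is an integer.
- **Slow reactions** $j=1,\dots,J$ have propensities $a(x,z)\in\mathbb R_+^J$, with $|a|\le A$. At each *candidate time* of an independent Poisson process of rate $A$, reaction $j$ fires with probability $a_j/A$. It replaces $x$ by a known state $\nu_j(x)$, and may also change $z$.

The *slow path* $y$ lists the times and labels of the slow firings. The ABC acceptance region $\Omega$ is any measurable set of slow paths, and the ABC likelihood is $L=\mathbb P(y\in\Omega)$.

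A *table* is a map $\alpha:\mathcal X\to\mathbb R_+^J$ with $\|\alpha\|:=\sup_x|\alpha(x)|\le A$. It defines a *reduced model*, with propensities $\alpha(x)$ and no fast state. We denote its acceptance probability by $\mathcal L(\alpha)$.

**Hypothesis 2.1.** There are a table $\bar a$ and an integer $\tau\ge1$ such that, for all $x$, $z$ and $k\ge0$,
$$\Big|\int a(x,z')\,R_x^k(z,\mathrm dz')-\bar a(x)\Big|\le 2A\,2^{-\lfloor k/\tau\rfloor}.$$

The hypothesis holds, with $\bar a(x)$ the stationary average, whenever
$$\sup_{x,z,z'}\|R_x^\tau(z,\cdot)-R_x^\tau(z',\cdot)\|_{\rm TV}\le\tfrac12. \tag{2.1}$$

The low-fidelity model is the reduced model of a given table $\tilde a$ satisfying
$$\|\tilde a-\bar a\|\le A\delta,\qquad 0\le\delta\le1. \tag{2.2}$$
Having no low-fidelity model corresponds to $\tilde a=0$ and $\delta=1$. We write $\tilde y$ for a low-fidelity path, $\tilde w=\mathbb I(\tilde y\in\Omega)$, $w=\mathbb I(y\in\Omega)$ and $\tilde L=\mathcal L(\tilde a)$.

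### 2.2. Weights and efficiency

A weight $W$ is unbiased if $\mathbb E(W)=L$. Its cost $T\ge1$ counts one unit for each fast step, candidate time and acceptance test. Following [14], we measure performance by
$$\phi=\mathbb E(W^2)\,\mathbb E(T).$$
When the expectations are also taken over the prior, the limiting cost per effective sample is $\phi/\mathbb E(W)^2$. Our upper bounds control the two factors separately, so they can be integrated over the prior.

We call a weight *simulation-based* if it accesses the fast subsystem only as follows. It keeps a store of fast states, initially containing $z_0$. For any $x$ and any stored $z$, it may read $a(x,z)$, or add to the store the result of an independent fast step or a slow firing from $(x,z)$. Its choices may be adaptive and randomised, and may depend on $A,\tau,\Lambda,\Omega,\tilde a,\delta$ and the slow update maps.

## 3. Multifidelity weights for stiff models

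### 3.1. Early accept/reject ABC

With $U$ uniform on $(0,1)$, the weight of [14] is
$$w_{\rm mf}=\tilde w+\frac{\mathbb I(U<\eta(\tilde y))}{\eta(\tilde y)}(w-\tilde w).$$
Early accept/reject ABC takes $\eta=\eta_1$ if $\tilde w=1$, and $\eta=\eta_2$ otherwise.

Consider a *flickering model* with $|\mathcal X|=J=A=\tau=1$. The fast state is a bit $\xi$, initially zero, which each fast step redraws uniformly. The slow propensity is $\xi$, so $\bar a=1/2$. We accept if the slow reaction never fires.

**Proposition 3.1.** *In the flickering model, fix $\tilde a\in(0,1]$ and use any coupling under which the fast process is independent of $\tilde y$. There is $c>0$ such that, for all large $\Lambda$:*

1. *if $\tilde a=1/2$, then $\phi\ge c\sqrt\Lambda$ for all $(\eta_1,\eta_2)$, and sharing the slow Poisson process attains this order;*
2. *if $\tilde a\ne1/2$, then $\phi\ge c\Lambda$ for every function $\eta(\tilde y)$.*

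*Proof.* Let $\Xi=\int_0^1\xi_t\,\mathrm dt$, so that $L=\mathbb E(e^{-\Xi})\ge e^{-1}$. Conditioning on the fast process gives
$$q:=\mathbb P(w\neq\tilde w)\ge\mathbb E|e^{-\Xi}-e^{-\tilde a}|,$$
with equality for the shared Poisson process. The variable $\sqrt\Lambda(\Xi-\frac12)$ has bounded second moment and, by the Markov chain central limit theorem, converges to $\mathcal N(0,\frac12)$. The right-hand side therefore has order $\Lambda^{-1/2}$ in case 1 and order $1$ in case 2.

We have $\mathbb E(T)\ge\Lambda\mathbb E(\eta)$ and
$$\mathbb E(w_{\rm mf}^2)=L+\mathbb E(\eta^{-1}-1;\,w\ne\tilde w)\ge L\,\mathbb E(\eta^{-1};\,w\neq\tilde w).$$
Cauchy–Schwarz gives $\phi\ge L\Lambda q^2$, which proves case 2. For two-valued $\eta$, multiplying out gives $\phi\ge L\Lambda q\min(\tilde L,1-\tilde L)$. The choice $\eta_1=\eta_2=\Lambda^{-1/2}$ attains the order in case 1. ∎

In case 1 one could improve matters by concentrating the checks on borderline paths, in the spirit of [5, 16]. That requires both an accurate table and a regular acceptance region. We instead change the quantity that a high-fidelity simulation reports.

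### 3.2. Probed ABC

Fix a table $\alpha$. For a path $\gamma$ with no firing after time $t$, let $u(t,\gamma)$ be the probability of acceptance when $\gamma$ is continued over $(t,1]$ by the reduced model of $\alpha$.

Now let $y$ be any random slow path with predictable intensity $\lambda(t)$, where $|\lambda|\le A$. For the high-fidelity model, $\lambda(t)=a(X_{t-},Z_{t-})$. Write $y_{<t}$ for the firings before $t$, and $y_{<t}+(t,j)$ for this list with one firing appended. Define
$$u_0(t)=u(t,y_{<t}),\qquad u_j(t)=u\big(t,y_{<t}+(t,j)\big),$$
$$D_j(t)=u_j(t)-u_0(t),\qquad v(t)=\lambda(t)-\alpha(X_{t-}).$$

**Lemma 3.2.** *We have $\mathbb P(y\in\Omega)-\mathcal L(\alpha)=\mathbb E(G)$, where $G=\int_0^1\langle v(t),D(t)\rangle\,\mathrm dt$. In particular, $|\mathcal L(\alpha')-\mathcal L(\alpha)|\le\|\alpha'-\alpha\|$ for any two tables.*

*Proof.* Let $\gamma$ end in state $x$, and put $r=|\alpha(x)|$. Conditioning on the next firing gives
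$$u(t,\gamma)=e^{-r(1-t)}\mathbb I(\gamma\in\Omega)+\int_t^1e^{-r(s-t)}\sum_j\alpha_j(x)\,u\big(s,\gamma+(s,j)\big)\,\mathrm ds .$$
Between firings of $y$, the function $u_0$ is therefore absolutely continuous, with derivative $-\langle\alpha(X_t),D(t)\rangle$ almost everywhere. At a firing $(t,j)$ it jumps by $D_j(t)$. Hence
$$\mathbb I(y\in\Omega)-\mathcal L(\alpha)=\sum_{(t,j)\in y}D_j(t)-\int_0^1\langle\alpha(X_t),D(t)\rangle\,\mathrm dt .$$
Since $D$ is bounded and predictable, the sum has expectation $\mathbb E\int_0^1\langle\lambda,D\rangle\,\mathrm dt$. The last claim follows from $|D_j|\le1$. ∎

The function $u$ is unknown, but $G$ can be estimated from cheap simulations.

> **Algorithm 1 (probing a path).** Input: a path $y$ with its intensity, a table $\alpha$ and an integer $M$. Repeat steps 1–3 independently $M$ times.
>
> 1. Draw $t$ uniformly from $(0,1)$. If $v(t)=0$, score zero and end this repetition. Otherwise draw $j$ with probability $|v_j(t)|/|v(t)|$.
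> 2. Continue $y_{<t}+(t,j)$ and $y_{<t}$ with the reduced model of $\alpha$, obtaining acceptance indicators $w^+$ and $w^-$.
> 3. Score $\operatorname{sign}(v_j(t))\,|v(t)|\,(w^+-w^-)$.
>
> Return the mean score $\Gamma$.

Given the path and its intensity, each score has mean $G$ and magnitude at most $2A$. Its conditional second moment is at most $2AH$, where
$$H=\int_0^1\sum_j|v_j(t)|\,\big(u_j(t)+u_0(t)\big)\,\mathrm dt .$$
It follows that
$$\mathbb E(\Gamma)=\mathbb P(y\in\Omega)-\mathcal L(\alpha),\qquad \mathbb E(\Gamma^2)\le\mathbb E(G^2)+\frac{\min\{4A^2,\,2A\,\mathbb E(H)\}}{M}. \tag{3.1}$$

The *probed weight* is
$$w_{\rm pr}=\tilde w+\frac{\mathbb I(U<\eta)}{\eta}\,\Gamma .$$
Here $\eta$ is constant, and $\Gamma$ is computed, only if $U<\eta$, from an independent high-fidelity path with $\alpha=\tilde a$. By (3.1), this weight is unbiased for every $\tilde a$.

### 3.3. Tower ABC

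When $\tilde a$ is inaccurate, we obtain better tables from short runs of the fast subsystem, as in nested simulation [3]. A *row of size $n$* at $x$ is generated by taking $2n\tau$ steps of $R_x$ from $z_0$ and averaging $a(x,\cdot)$ over the last $n\tau$ states. Its expectation defines a table $a^{(n)}$.

A *refreshed path of size $n$* draws a new row of size $n$ at the current slow state, at time zero and just after every candidate time. It uses that row as its intensity up to and including the next candidate time. Each row is used for a single firing decision, whose probabilities are affine in the row. The path therefore has exactly the law of the reduced model of $a^{(n)}$.

> **Algorithm 2 (batch of size $n$).**
>
> 1. Build a pilot table $\hat\alpha$ from one row of size $n$ at each $x$.
> 2. Independently generate a refreshed path of size $n$. For a *high-fidelity batch*, which has size $n=\Lambda$, generate a high-fidelity path instead.
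> 3. Compute $\Gamma$ by Algorithm 1, with $\alpha=\hat\alpha$ and $M=n$.
> 4. Return $\Gamma$ plus the mean of $n$ independent acceptance indicators from the reduced model of $\hat\alpha$.

Whatever the pilot table, the output has conditional mean $\mathcal L(a^{(n)})$, or $L$ for a high-fidelity batch.

Let $\operatorname{tw}(0)=1$ and $\operatorname{tw}(r+1)=2^{\operatorname{tw}(r)}$. Define $\log^*s=\min\{r:\operatorname{tw}(r)\ge s\}$, with $\log^*\infty=\infty$, and put
$$\ell=1+(\log^*\Lambda-\log^*\delta^{-1})_+ .$$
Let $n_1<\dots<n_{m-1}$ be the possibly empty list of numbers $\operatorname{tw}(r)$ with
$$(\log^*\delta^{-1}-1)_+\le r<\log^*\Lambda .$$
Set $n_0=1$ and $n_m=\Lambda$. Then
$$m\le\ell+1,\qquad n_1\le\delta^{-1},\qquad n_{i+1}\le2^{n_i}\quad(1\le i<m). \tag{3.2}$$

Let $Y_0$ be a low-fidelity acceptance indicator, $Y_i$ a batch of size $n_i$ for $0<i<m$, and $Y_m$ a high-fidelity batch. Let $\Delta_i$ be one copy of $Y_i$ minus the mean of $\lceil n_i/n_{i-1}\rceil$ copies of $Y_{i-1}$. With all copies and uniform variables independent, the *tower weight* is
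$$w_{\rm tw}=\tilde w+\sum_{i=1}^m n_i\,\mathbb I(U_i<1/n_i)\,\Delta_i .$$
We compute $\Delta_i$ only when its indicator is one. The expectations telescope to $L$, even if Hypothesis 2.1 or (2.2) fails.

## 4. Performance in the stiff limit

We now assume Hypothesis 2.1 and (2.2), and write $\beta=4A(1+A)\tau/\Lambda$.

### 4.1. Exactly averaged low-fidelity models

The advantage of $G$ over $w-\tilde w$ is that it averages over the fast fluctuations.

**Lemma 4.1.** *In the high-fidelity model, let $g(t)\in[-1,1]^J$ be any measurable function of $(t,y_{<t})$, and let $f(t)=\langle a(X_t,Z_t)-\bar a(X_t),g(t)\rangle$. Then*
$$\Big|\mathbb E\int_0^1f\Big|\le\beta,\qquad \mathbb E\Big[\Big(\int_0^1f\Big)^2\Big]\le2\beta\,\mathbb E\int_0^1|f|\le4A\beta .$$
*In particular, $|L-\mathcal L(\bar a)|\le\beta$ for every $\Omega$.*

**Theorem 4.2.** *Suppose that $\tilde a=\bar a$ and $\Lambda\ge1+A$. Take $\eta=(1+A)/\Lambda$ and $M=\lceil1/\eta\rceil$, and let $\tilde N$ be the number of firings in $\tilde y$. For every $\Omega$, the probed weight satisfies*
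$$\mathbb E(T)\le7(1+A),\qquad \mathbb E(w_{\rm pr}^2)\le\tilde L+20A\tau\,\mathbb E\big(\tilde w(\tilde N+A)\big)+\frac{C}{\Lambda},$$
*where $C$ depends only on $A$ and $\tau$.*

Both results are proved in Appendix A. Apart from its last term, the bound on the second moment involves only accepted paths. For large $\Lambda$, probed ABC is thus within a factor of about $7\big(1+20A\tau\,\mathbb E(\tilde N+A\mid\tilde w=1)\big)$ of the efficiency of biased ABC with the low-fidelity model alone.

### 4.2. Inexact or absent low-fidelity models

In this subsection, $C$ denotes constants bounded by a polynomial in $A$, $\tau$, $J$ and $|\mathcal X|$. They do not depend on $\Lambda$, $\delta$, $\Omega$ or the fast state space.

**Lemma 4.3.** *We have $\|a^{(n)}-\bar a\|\le2A\,2^{-n}$. A batch of size $n$, of either kind, has expected cost at most $Cn$ and variance at most $C/n$.*

The proof is in Appendix A. The product of cost and variance is bounded at every fidelity, while the bias is exponentially small in the cost. Successive fidelities can therefore be exponentially far apart, and need no coupling.

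**Theorem 4.4.** *The tower weight is simulation-based and unbiased, with $\mathbb E(T)\le C\ell$ and $\mathbb E(w_{\rm tw}^2)\le C\ell$. Hence $\phi\le C^2\ell^2$.*

*Proof.* Write $L_i=\mathbb E(Y_i)$. Lemmas 3.2 and 4.3, together with (2.2) and (3.2), give
$$|L_i-\mathcal L(\bar a)|\le 2A/n_{i+1}\qquad(0\le i<m).$$
Lemma 4.1 gives $|L_m-\mathcal L(\bar a)|\le C/n_m$. Thus $|\mathbb E(\Delta_i)|\le C/n_i$.

By Lemma 4.3, $\Delta_i$ has variance at most $C/n_i$ and expected cost at most $Cn_i$. Each of the $m$ independent corrections therefore has expected cost at most $C$ and variance at most $n_i\mathbb E(\Delta_i^2)\le C$. The result follows from $m\le\ell+1$ and $L\le1$. ∎

### 4.3. Optimality

The iterated logarithm cannot be removed, even by allowing a bias of the same order as that of the averaged model.

Take $|\mathcal X|=J=A=\tau=1$ and $\tilde a=1/2$, and accept if the slow reaction never fires. Let $\mathcal M$ be the set of such high-fidelity models that satisfy Hypothesis 2.1 and (2.2).

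**Theorem 4.5.** *There is an absolute constant $c>0$ such that, for all $\Lambda$ and $\delta$, every simulation-based weight with $|\mathbb E(W)-L|\le1/\Lambda$ throughout $\mathcal M$ satisfies*
$$\sup_{\mathcal M}\ \mathbb E(W^2)\,\mathbb E(T)\ge c\,\ell^2 .$$
*This remains true under either one of the following changes:*

1. *$\mathcal M$ is restricted to models satisfying (2.1);*
2. *the algorithm may inspect its stored fast states in full.*

The savings also depend on allowing weights other than accept/reject decisions.

**Proposition 4.6.** *Even for $\delta=0$, a simulation-based weight that is unbiased on $\mathcal M$ and takes values in $[0,1]$ has $\sup_{\mathcal M}\mathbb E(T)\ge c\sqrt\Lambda$. In particular, this bound applies to any simulation-based exact sampler of the slow path.*

Both results are proved in Appendix B.

## 5. Example: viral kinetics

In the model of [8, 14], the slow state consists of the numbers of templates ($x_1$), genomes ($x_2$) and viruses. The fast state $z$ counts structural protein, which is produced at rate $k_3x_1$ and decays at rate $k_5z$. We cap all molecule counts at fixed values and multiply $k_3$ and $k_5$ by a common large factor.

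Choose $\Lambda$ proportional to this factor, and at least twice the largest total fast rate. The kernels $R_x$ then do not depend on $\Lambda$. From every state they can reach $z=0$ and remain there, so (2.1) holds with a fixed $\tau$.

Only viral assembly, with propensity $k_6x_2z$, depends on the fast state. Its average is $k_6x_2$ times the mean of a truncated Poisson distribution with parameter $k_3x_1/k_5$. We may therefore take $\delta=0$, and each probe compares two continuations that differ initially by one assembly event.

The summary statistics in [14] are functions of the assembly times in ten cells, which we treat as one system. Theorem 4.2 shows that the cost of an effective sample remains bounded as the protein dynamics accelerate, provided that the averaged model has positive acceptance probability. If the protein instead followed a fast mechanism with unknown equilibrium, Theorem 4.4 would apply.

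## 6. Discussion and conclusions

We have determined the order of the optimal worst-case cost of unbiased ABC for slow–fast models, jointly in the stiffness and in the accuracy of the low-fidelity model. Early accept/reject ABC loses efficiency because it reduces about $\Lambda$ fast steps to a single decision. Probing uses all of those steps. Short runs of the fast subsystem can then replace an analytical reduction at almost no asymptotic cost.

The upper bounds assume bounded propensities and summaries of the slow path. Their constants are worst-case and are large for networks with many slow firings. We have not run numerical experiments, so we make no claim about the value of $\Lambda$ at which the new weights become preferable in the viral example. The weights are signed and occasionally large, so the finite-sample effects observed in [14] remain relevant.

The lower bounds concern weights computed separately for each parameter by forward simulation. They do not cover methods that read the fast transition probabilities, control the simulator's random numbers, or pool information across parameters. Whether the order $\sqrt\Lambda$ in Proposition 4.6 is attainable remains open.

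## Appendix A. Bounding cost and variance

### Proof of Lemma 4.1

Let $\mathcal F_s$ be the history of the full model. Fix $s$, set $s_0=s$, and let $s_1<s_2<\cdots$ be the later candidate times.

On $(s_r,s_{r+1})$ there is no slow firing, so $X_t$ and the function $g(t)$ are determined by $\mathcal F_{s_r}$. Given $\mathcal F_{s_r}$ and $s_{r+1}>t$, the state $Z_t$ is obtained from $Z_{s_r}$ by a Poisson number of fast steps with mean $\Lambda(t-s_r)$. On $\{s_r<1\}$, Hypothesis 2.1 gives
$$\Big|\mathbb E\Big(\int_{s_r}^{s_{r+1}\wedge1}f\ \Big|\ \mathcal F_{s_r}\Big)\Big|\le\sum_{k\ge0}2A\,2^{-\lfloor k/\tau\rfloor}\int_0^\infty e^{-\Lambda t}\frac{(\Lambda t)^k}{k!}\,\mathrm dt=\frac{4A\tau}{\Lambda}.$$
Given $\mathcal F_s$, the expected number of indices with $s_r<1$ is at most $1+A$. Hence $|\mathbb E(\int_s^1f\mid\mathcal F_s)|\le\beta$.

Taking $s=0$ proves the first bound. The second follows from $|f|\le2A$ and
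$$\mathbb E\Big[\Big(\int_0^1f\Big)^2\Big]=2\int_0^1\mathbb E\Big[f(s)\,\mathbb E\Big(\int_s^1f\ \Big|\ \mathcal F_s\Big)\Big]\,\mathrm ds .$$
For the last claim, use Lemma 3.2 with $\alpha=\bar a$, and take $g=D$. ∎

### Proof of Theorem 4.2

A reduced simulation has expected cost at most $1+A$, and $M\le2/\eta$. Therefore
$$\mathbb E(T)\le(1+A)+\eta\big(\Lambda+A+2(1+A)M\big)\le7(1+A).$$

Since $\int_0^1|\langle v,D\rangle|\le H$, Lemma 4.1 and (3.1) give
$$\mathbb E(\Gamma^2)\le(2\beta+2A/M)\,\mathbb E(H)\le10A\tau\eta\,\mathbb E(H).$$

To bound $\mathbb E(H)$, write $\mathbf u=(u_1,\dots,u_J)$ and define a function of the slow path by
$$\Psi(y)=\int_0^1\big(2\langle\bar a(X_t),\mathbf u(t)\rangle+2Au_0(t)\big)\,\mathrm dt\in[0,4A].$$
From $|v_j|\le\lambda_j+\bar a_j$ we obtain $H\le\Psi(y)+\int_0^1\langle\lambda-\bar a,\mathbf u\rangle\,\mathrm dt$. By Lemma 4.1, the integral has mean at most $\beta$. The same lemma shows that the laws of $y$ and $\tilde y$ are within $\beta$ in total variation. Thus
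$$\mathbb E(H)\le\mathbb E(\Psi(\tilde y))+(4A+1)\beta .$$

Along $\tilde y$, we have $\mathbb E(u_0(t))=\tilde L$. At each firing $(t,j)$, the value $u_j(t)$ is the conditional expectation of $\tilde w$ given the path so far. Therefore
$$\mathbb E\int_0^1\langle\bar a,\mathbf u\rangle\,\mathrm dt=\mathbb E\sum_{(t,j)\in\tilde y}u_j(t)=\mathbb E(\tilde w\tilde N),$$
and $\mathbb E(\Psi(\tilde y))=2\mathbb E(\tilde w(\tilde N+A))$.

Finally, independence gives
$$\mathbb E(w_{\rm pr}^2)=\tilde L+2\tilde L\,\mathbb E(\Gamma)+\mathbb E(\Gamma^2)/\eta .$$
Substituting the bounds above and $|\mathbb E(\Gamma)|\le\beta$ completes the proof. ∎

### Proof of Lemma 4.3

Every state averaged in a row follows at least $n\tau$ steps, so the bias bound is immediate from Hypothesis 2.1.

Let $f_k$ be the propensity vector after $k$ steps, minus $\bar a(x)$. Its entries have magnitude at most $A$. For $k'\ge k$, conditioning on the state after $k$ steps gives
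$$|\mathbb E\langle f_k,f_{k'}\rangle|\le2A^2\,2^{-\lfloor(k'-k)/\tau\rfloor}.$$
Summing over pairs and using $|\cdot|^2\le J\|\cdot\|_2^2$, a row $\hat a(x)$ satisfies
$$\mathbb E|\hat a(x)-\bar a(x)|^2\le8JA^2/n. \tag{A.1}$$

The conditional mean of a batch does not depend on $\hat\alpha$. By (3.1), its variance is therefore at most $(\frac14+4A^2)/n+\mathbb E(G^2)$. Moreover,
$$\mathbb E(G^2)\le2\,\mathbb E\Big[\Big(\int_0^1\langle\lambda-\bar a(X_t),D\rangle\,\mathrm dt\Big)^2\Big]+2\int_0^1\mathbb E|\hat\alpha(X_t)-\bar a(X_t)|^2\,\mathrm dt. \tag{A.2}$$

The path is independent of $\hat\alpha$, so (A.1) bounds the second term by $C/n$. For a high-fidelity path, the first term is at most $8A\beta\le C/n$, by Lemma 4.1 applied conditionally on $\hat\alpha$. For a refreshed path, condition on the candidate times and on the history before the current row was drawn. Then (A.1) gives $\mathbb E|\lambda(t)-\bar a(X_t)|^2\le8JA^2/n$, and the first term is again at most $C/n$.

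The pilot costs $2n\tau|\mathcal X|$. The path has expected cost $2n\tau(1+A)+A$ or $\Lambda+A$. The reduced simulations have expected cost at most $3n(1+A)$. ∎

**Remark.** Finiteness of $\mathcal X$ is used only for the pilot, and can be dropped at the price of larger constants. At most $J^r$ states first become reachable after $r$ firings. Give these states rows of size $\lfloor n(2J)^{-r}\rfloor$, using the zero row when this size is zero. The pilot then costs at most $4n\tau$, and its mean squared error at such a state is at most $16JA^2(2J)^r/n$. The number of firings is dominated by a Poisson variable of mean $A$, so the last integral in (A.2) is at most $16JA^2e^{2JA}/n$.

## Appendix B. Lower bounds

### B.1. A family of models

Fix $\rho\in\{\frac12,1\}$, a set $I$ of positive integers, and $0\le h\le\frac14$. The fast state is a pair $(k,\xi)$, consisting of an age and a bit, initially $(0,0)$. A fast step increases the age by one with probability $\rho$, and otherwise resets it to zero. It then draws a new bit with mean $\frac12+h\,\mathbb I(k\in I)$, where $k$ is the new age. The slow propensity is $\xi$, and firings do not change the state. For fixed $\rho$, the model with $h=0$ is the same for every $I$.

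Write $L(h)$ for the likelihood, which is at least $e^{-1}$. Let $k_r$ be the age after $r$ steps, and $p_r$ the corresponding mean of the bit. Let $s_r$ be the amount of time in $[0,1]$ during which exactly $r$ steps have occurred. Then
$$L(h)=\mathbb E\prod_{r\ge1}\big(1-p_r(1-e^{-s_r})\big).$$
Each factor is at least $e^{-s_r}$, and $1-e^{-s}\ge se^{-s}$. The derivative of the product in $p_r$ is therefore at most $-s_r/e$.

The variables $s_r$ are independent of the ages. For $r<\Lambda$,
$$\mathbb E(s_r)=\mathbb P(\mathrm{Poi}(\Lambda)>r)/\Lambda\ge1/(2\Lambda),$$
because an integer Poisson mean is a median. Consequently,
$$L(0)-L(h)\ge\frac{h}{2e\Lambda}\sum_{1\le r<\Lambda}\mathbb P(k_r\in I). \tag{B.1}$$

Let $K\le T$ be the number of fast steps requested by an algorithm. The *depth* $d_r$ of its $r$th request is the number of fast steps linking the returned state to $z_0$. It is determined before the request is answered, and $d_r\le r$.

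### B.2. Every range of budgets contributes

**Lemma B.1.** *Let $n$ be an integer exceeding a suitable absolute constant, and suppose that $n':=2^{2^{2^{2^n}}}\le\Lambda$. Take $I=\{k:k>n\}$. Suppose that a simulation-based weight satisfies $\mathbb E_0(K)\le n$ and, for $0\le h\le4^{-n}$,*
$$|\mathbb E_h(W)-L(h)|\le1/\Lambda,\qquad\mathbb E_h(W^2)\le n .$$
*Then*
$$\mathbb E_0(W^2;\,n<K\le n')\ \mathbb E_0\big((K\wedge n'-n)_+\big)\ge\frac1{900}.$$
*If $\rho=1$, this also holds when the fast states are visible.*

*Proof.* Let $\zeta_r=2\xi_r-1$, where $\xi_r$ is the bit returned by request $r$. Let $\chi_r$ indicate that the returned age exceeds $n$. In the filtration that includes the ages, the likelihood ratio of $\mathbb P_h$ to $\mathbb P_0$ after $r$ requests is
$$Q_r=\prod_{i\le r}(1+2h\chi_i\zeta_i).$$
Define
$$S_r=\sum_{i\le r}\chi_i\zeta_i,\qquad V=\max\Big(K,\ \max_{r\le K}S_r^2\Big)\le K^2 .$$
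Under $\mathbb P_0$, the process $S$ is a martingale. Doob's inequality gives $\mathbb E_0(V)\le5n$.

*Choice of scale.* Put $\varepsilon=4^{-n}$, and consider the numbers $B=2^{2^j}$ with $\varepsilon^{-4}\le j<2\varepsilon^{-4}$. They are perfect squares, and satisfy $\varepsilon^{-4}\le B\le n'$ when $n\ge6$. The intervals $[B,B^2)$ are disjoint, so one of them satisfies
$$\mathbb E_0(V;\,B\le V<B^2)\le5n\varepsilon^4. \tag{B.2}$$
Fix this $B$ and set $h=\varepsilon/\sqrt B$. By (B.2) and Markov's inequality,
$$\mathbb P_0(V\ge B)\le\frac{5n\varepsilon^4}{B}+\frac{5n}{B^2}\le10n\varepsilon^2h^2 .$$

*Long runs.* At the first $r$ with $\max(r,S_r^2)\ge B$, we have $|S_r|\le\sqrt B$, and hence $Q_r\le e^{2hS_r}\le2$. It follows that $\mathbb P_h(V\ge B)\le2\mathbb P_0(V\ge B)$. By Cauchy–Schwarz, the event $\{V\ge B\}$ contributes $O(n\varepsilon h)$ to both $\mathbb E_h(W)$ and $\mathbb E_0(W)$. All implied constants here are absolute.

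*Short runs.* On $\{V<B\}$, we have $h\sqrt V\le\varepsilon$ and $|\log Q_K-2hS_K|\le4h^2K$. Expanding the exponential gives
$$|Q_K-1-2hS_K|\le13h^2V\le13\varepsilon h\sqrt V .$$
Since $\mathbb E_0(|W|\sqrt V)\le\sqrt5\,n$, we obtain
$$\mathbb E_h(W)-\mathbb E_0(W)=2h\,\mathbb E_0(WS_K;\,V<B)+O(n\varepsilon h).$$
We have $\{V<B\}\subseteq\{K<B\}$, and their difference is contained in $\{B\le V<B^2\}$. By (B.2), Cauchy–Schwarz and $S_K^2\le V$, we may replace $\{V<B\}$ by $\{K<B\}$ within the same error.

*Averaging over the ages.* Under $\mathbb P_0$, the reset decisions are independent of everything the algorithm sees or chooses. Conditional on that information, $\chi_r$ has mean $\rho^{n+1}\mathbb I(d_r>n)$. When $\rho=1$, the age equals the depth, so this remains true if it is visible. With
$$\bar S=\sum_{r\le K\wedge n'}\mathbb I(d_r>n)\,\zeta_r ,$$
we conclude that
$$\mathbb E_h(W)-\mathbb E_0(W)=2h\rho^{n+1}\,\mathbb E_0(W\bar S;\,K<B)+O(n\varepsilon h).$$

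On the other hand, (B.1) gives $L(0)-L(h)\ge h\rho^{n+1}/(4e)$. The permitted bias is $1/\Lambda\le1/B\le\varepsilon h$. For large $n$, therefore,
$$|\mathbb E_0(W\bar S;\,K<B)|\ge\frac1{8e}-O(n2^{-n})\ge\frac1{30}.$$
Since $d_r\le r$, the sum $\bar S$ vanishes unless $K>n$. Orthogonality of its increments gives $\mathbb E_0(\bar S^2)\le\mathbb E_0((K\wedge n'-n)_+)$. Cauchy–Schwarz completes the proof. ∎

### B.3. Proof of Theorem 4.5

Take $\rho=\frac12$ for the main statement and for change 1, and $\rho=1$ for change 2. Let $\Phi$ be the supremum in the theorem.

Every model in $\mathcal M$ has $T\ge1$ and $\mathbb E(W^2)\ge(e^{-1}-\frac14)^2\ge\frac1{100}$. This proves the result for bounded $\ell$. It also gives $\mathbb E(W^2)\le\Phi$ and $\mathbb E(K)\le100\Phi$ throughout $\mathcal M$. We may now assume that $\ell$ exceeds a large absolute constant and that $\Phi\le\ell^2$.

Put $m=\lfloor\ell/10\rfloor$ and
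$$b_i=\operatorname{tw}\big(\log^*\delta^{-1}+\lceil\ell/2\rceil+4i\big),\qquad0\le i\le m .$$
For large $\ell$, we have $b_m<\Lambda$ and $b_0\ge\max(\delta^{-1},100\ell^2)$.

We check that the models of Lemma B.1, with $n=b_i$, belong to $\mathcal M$. They satisfy $|\bar a-\frac12|\le h\le4^{-n}\le\delta$. If $\rho=\frac12$, the reset gives (2.1) with $\tau=1$. If $\rho=1$, then $\bar a=\frac12+h$, and the mean propensity after $k\ge1$ steps differs from $\bar a$ by at most $h\,\mathbb I(k\le n)\le2^{-k}$.

Lemma B.1 therefore applies to each of the disjoint ranges $(b_i,b_{i+1}]$, with the same measure $\mathbb P_0$. Summing and applying Cauchy–Schwarz gives
$$\frac m{30}\le\sum_{i<m}\Big[\mathbb E_0(W^2;\,b_i<K\le b_{i+1})\ \mathbb E_0\big((K\wedge b_{i+1}-b_i)_+\big)\Big]^{1/2}\le\big[\mathbb E_0(W^2)\,\mathbb E_0(K)\big]^{1/2}.$$
Thus $\Phi\ge m^2/900$. ∎

### B.4. Proof of Proposition 4.6

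Take $\rho=1$, $n=\lfloor\Lambda/4\rfloor$, $I=\{n+1,\dots,2n\}$ and $h=4^{-n}$. This model and the model with $h=0$ both satisfy Hypothesis 2.1 with $\bar a=\frac12$. By (B.1), their likelihoods differ by at least $hn/(2e\Lambda)$.

We may assume that $\mathbb E_0(K)$ is finite. The two laws of the algorithm's run agree on $\{K\le n\}$. They therefore give the same probability $q\le\mathbb E_0(K)/n$ to its complement.

Each request contributes at most $-\frac12\log(1-4h^2)\le4h^2$ to the relative entropy of $\mathbb P_0$ with respect to $\mathbb P_h$. The total is thus at most $4h^2\mathbb E_0(K)$. Pinsker's inequality, applied conditionally on $\{K>n\}$, gives
$$\frac{hn}{2e\Lambda}\le|\mathbb E_0(W)-\mathbb E_h(W)|\le\sqrt{2qh^2\,\mathbb E_0(K)}\le h\,\mathbb E_0(K)\sqrt{2/n}.$$
Since $n\ge\Lambda/8$, we obtain $\mathbb E_0(K)\ge c\sqrt\Lambda$. ∎

## References

1. X. Cao, S. Wang and Y. Zhou, *A multifidelity approximate Bayesian computation with pre-filtering*, arXiv:2602.01770.
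2. Y. Cao, D. T. Gillespie and L. R. Petzold, *The slow-scale stochastic simulation algorithm*, J. Chem. Phys. 122 (2005).
3. W. E, D. Liu and E. Vanden-Eijnden, *Nested stochastic simulation algorithms for chemical kinetic systems with multiple time scales*, J. Comput. Phys. 221 (2007).
4. J.-P. Fouque and C.-H. Han, *A martingale control variate method for option pricing with stochastic volatility*, ESAIM Probab. Stat. 11 (2007).
5. M. B. Giles and A.-L. Haji-Ali, *Multilevel nested simulation for efficient risk estimation*, SIAM/ASA J. Uncertain. Quantif. 7 (2019).
6. P. W. Glynn and C.-H. Rhee, *Exact estimation for Markov chain equilibrium expectations*, J. Appl. Probab. 51A (2014).
7. A. Gupta and M. Khammash, *An efficient and unbiased method for sensitivity analysis of stochastic reaction networks*, J. R. Soc. Interface 11 (2014).
8. E. L. Haseltine and J. B. Rawlings, *Approximate simulation of coupled fast and slow reactions for stochastic chemical kinetics*, J. Chem. Phys. 117 (2002).
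9. S. G. Henderson and P. W. Glynn, *Approximating martingales for variance reduction in Markov process simulation*, Math. Oper. Res. 27 (2002).
10. P. E. Jacob, J. O'Leary and Y. F. Atchadé, *Unbiased Markov chain Monte Carlo methods with couplings*, J. R. Stat. Soc. B 82 (2020).
11. L. Mendo, *An asymptotically optimal Bernoulli factory for certain functions that can be expressed as power series*, arXiv:1612.08923.
12. M. A. Novotny, *Monte Carlo algorithms with absorbing Markov chains: fast local algorithms for slow dynamics*, Phys. Rev. Lett. 74 (1995).
13. D. Prangle, *Lazy ABC*, Stat. Comput. 26 (2016).
14. T. P. Prescott and R. E. Baker, *Multifidelity approximate Bayesian computation*, SIAM/ASA J. Uncertain. Quantif. 8 (2020); arXiv:1811.09550.
15. T. P. Prescott and R. E. Baker, *Multifidelity approximate Bayesian computation with sequential Monte Carlo parameter sampling*, arXiv:2001.06256.
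16. T. P. Prescott, D. J. Warne and R. E. Baker, *Efficient multifidelity likelihood-free Bayesian inference with adaptive computational resource allocation*, arXiv:2112.11971.
17. C.-H. Rhee and P. W. Glynn, *Unbiased estimation with square root convergence for SDE models*, Oper. Res. 63 (2015).
18. D. J. Warne, T. P. Prescott, R. E. Baker and M. J. Simpson, *Multifidelity multilevel Monte Carlo to accelerate approximate Bayesian parameter inference for partially observed stochastic processes*, arXiv:2110.14082.
19. J. Wolfowitz, *The efficiency of sequential estimates and Wald's equation for sequential processes*, Ann. Math. Statist. 18 (1947).
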